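\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^3}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\id}{id}

\title{\bf On open sets of H\"older loads without minimizers and the critical exponent for generic existence in three-dimensional Saint Venant--Kirchhoff elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Saint Venant--Kirchhoff energy of a clamped isotropic three-dimensional body under a dead body load, minimized in $W^{1,4}$ with no orientation constraint. For every $\alpha\in(0,1)$ we construct a non-empty $C^\alpha$-open set of loads for which there is no minimizer. In the little H\"older spaces of order between $-1$ and $0$, by contrast, a Baire generic load has exactly one minimizer. The critical H\"older exponent for generic existence is therefore zero; the critical case itself is left open. The main step is a regularity theorem for the relaxed problem near a wrinkled state whose planes of tension form a contact structure.
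\end{abstract}

\section{Introduction}

This work asks how often, in the sense of Baire category, the simplest energy of non-linear elasticity attains its infimum.

Throughout, $\Omega\subset\R^3$ is a bounded Lipschitz domain, $\mu>0$, $\lambda\ge0$, and
$$HE=\lambda(\operatorname{tr}E)I+2\mu E,\qquad E(F)=\tfrac12(F^TF-I),\qquad W(F)=\tfrac12HE(F):E(F).$$
With $U=W_0^{1,4}(\Omega;\R^3)$ and a load $P\in U^*$, the energy of $y\in\id+U$ is
$$J_P(y)=\int_\Omega W(\nabla y)\,dx-\langle P,y-\id\rangle .$$
No sign condition is imposed on $\det\nabla y$.

Our starting point is Botelho's article \cite{Bo}, whose Theorem 13.1 asserts that $J_P$ has a minimizer for every $P\in L^\infty$. The argument rests on its Theorem 12.1, according to which bounded sequences of $W^{1,4}$ are precompact in $W^{1,3}$. This fails for $n^{-1}\sin(nx_1)$, so we ask how much of the existence assertion can be saved.

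Raoult \cite{Ra} showed that $W$ is not polyconvex. Le Dret and Raoult \cite{LR1,LR2} found its quasiconvex envelope, which is given by a formula of Pipkin \cite{Pi}; see \cite{HKKS} for a recent numerical use of it. Li \cite{Li} gave conditions for minimizing sequences to converge to a minimizer or to a microstructure. An equilibrium with positive definite stress is a global minimizer \cite{GNRT}, a criterion which goes back to the duality theory of Bielski and Telega \cite{BT}. Small loads have classical equilibria in smooth domains \cite{Ci}. Finally, Stegall's variational principle \cite{St} gives a unique minimizer for a \emph{generic} $P\in U^*=W^{-1,4/3}$, in spite of the lack of quasiconvexity. One might thus hope that the assertion of \cite{Bo} holds generically among H\"older loads as well. The works just cited do not decide this.

Let $c^\sigma$ be the closure of $C^\infty(\overline\Omega;\R^3)$ in the H\"older--Besov space $B^\sigma_{\infty,\infty}(\Omega)$. We prove the following.
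\begin{itemize}
\item If $0<\sigma<1$, a non-empty open subset of $c^\sigma$ consists of loads for which $J_P$ has no minimizer. It contains smooth loads of arbitrarily small supremum norm. This is our main result, Theorem \ref{main}.
\item If $-1<\sigma<0$, then $J_P$ has a unique minimizer for a residual set of $P\in c^\sigma$ (Theorem \ref{generic}). Hence the exponent in the main result cannot be lowered past zero.
\end{itemize}

The main result comes from a regularity theorem for the relaxed problem, Theorem \ref{reg}. The partial regularity theory of Anzellotti and Giaquinta \cite{AG} for convex integrals applies where the Hessian of the integrand is positive definite. In our theorem the Hessian has a rank-one null direction at every point.

As for notation, a vector field $X$ also denotes the operator $X\cdot\nabla$. For a pair $X=(X_1,X_2)$ we write $Xg=(X_kg)_k$ and $XXg=(X_kX_lg)_{k,l}$. The sign $\lesssim$ hides constants independent of the small parameters of the proof at hand.

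\section{The relaxed model formulation}

Here we collect the algebraic properties of the relaxed density
\begin{equation}\label{V}
V(F)=\min_{N\ge0}\tfrac12H(E(F)+N):(E(F)+N),
\end{equation}
where $N$ ranges over symmetric matrices. The minimizer $N(F)$ is a Lipschitz function of $E(F)$. With $S(F)=H(E(F)+N(F))$, it is characterized by
\begin{equation}\label{kkt}
S\ge0,\qquad N\ge0,\qquad S:N=0.
\end{equation}
Thus $V(F)=\max_{S\ge0}\{S:E(F)-\frac12H^{-1}S:S\}$ is convex and $C^1$, and
$$T(F):=DV(F)=FS(F),\qquad W-V=\tfrac12HN:N,$$
$$|T(F)-T(G)|\lesssim(1+|F|+|G|)^2|F-G|.$$
From $E(F)\le H^{-1}S(F)$ we get $|F|^2\lesssim1+|S(F)|$, so $V$ has quartic growth. By isotropy $S(F)$ commutes with $F^TF$. Also $T(F)=0$ if $F$ has operator norm at most one.

Let $I_P$ be $J_P$ with $V$ in place of $W$. It always has a minimizer. By \cite{LR2}, $V$ is the quasiconvex envelope of $W$. The relaxation theorem \cite[Theorem 9.1]{Da} then gives, for each $y\in\id+U$, a sequence $y_n\rightharpoonup y$ in $\id+U$ with $J_P(y_n)\to I_P(y)$. Consequently $\inf J_P=\min I_P$, and
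\begin{equation}\label{crit}
y\text{ minimizes }J_P\iff y\text{ minimizes }I_P\text{ and }N(\nabla y)=0\text{ a.e.}
\end{equation}

Let $\mathcal U$ be the open set of matrices whose singular values satisfy
$$v_1\ge v_2>1,\qquad 2\nu:=1-v_3^2-\frac{\lambda}{\lambda+2\mu}(v_1^2+v_2^2-2)>0.$$
For $F\in\mathcal U$, let $m$ be a unit eigenvector of $F^TF$ for $v_3^2$. Checking (\ref{kkt}) in principal axes gives $N=\nu\,m\otimes m$ and $\ker S=\R m$. In particular $V$ is smooth on $\mathcal U$.

Let $a$ be a unit normal to $F(m^\perp)$, and complete it to a rotation $R$ with columns $r_1,r_2,a$. Let $\theta$ be the $2\times3$ matrix with rows $\theta_k=F^Tr_k$. Then $\theta m=0$ and, for some $s\in\R$,
\begin{equation}\label{frame}
F=\sum_{k=1}^2r_k\otimes\theta_k+s\,a\otimes m,\qquad
T(F)=\sum_{k=1}^2r_k\otimes\tau_k,\qquad
S(F)=\sum_{k=1}^2X_k\otimes X_k .
\end{equation}
Here $\tau_k$ and $X_k$ are the rows of
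$$\tau(\theta)=\Lambda\theta,\qquad X(\theta)=\big((\theta\theta^T)^{-1}\Lambda\big)^{1/2}\theta,$$
where
$$\Lambda=\mu(\theta\theta^T-I_2)+\frac{\lambda\mu}{\lambda+2\mu}(|\theta|^2-2)I_2>0 .$$
We write $\Pi_F$ for the orthogonal projection of $\R^{3\times3}$ onto $(a\otimes m)^\perp$, and
$$D(F,G)=(T(F)-T(G)):(F-G)\ge0 .$$

\begin{thm}\label{mono}
Let $\mathcal K\subset\mathcal U$ be compact, $G\in\mathcal K$, $F\in\R^{3\times3}$ and $D=D(F,G)$. With constants depending on $\mathcal K$,
\begin{enumerate}
\item[(a)] $|\Pi_G(F-G)|^2\lesssim D$;
\item[(b)] $|T(F)-T(G)|\lesssim D^{1/2}+D^{3/4}\lesssim D^{1/2}+D$;
\item[(c)] $|(1-\Pi_G)(T(F)-T(G))|\lesssim D$.
\end{enumerate}
Moreover, the kernel of $D^2V(G)$ is exactly $\R\,a\otimes m$.
\end{thm}

\begin{proof}
Put $K=F-G$. Let $S,N$ refer to $F$, and let $S',N',a,m$ refer to $G$. The symmetric parts of $F^TK$ and $G^TK$ are $E(F)-E(G)\pm\frac12K^TK$. Hence, for all $F$ and $G$,
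\begin{equation}\label{Did}
D=H^{-1}(S-S'):(S-S')+S:N'+S':N+\tfrac12(S+S'):K^TK .
\end{equation}
Each term is non-negative, so $|S-S'|^2+m\cdot Sm+|Ke|^2\lesssim D$ for unit $e\perp m$. Now (b) follows from $T(F)-T(G)=KS'+F(S-S')$ and $|F|^2\lesssim1+D^{1/2}$. These bounds also give (a) and (c) when $D\ge1$.

Let $D\le1$, so that $F$ is bounded. Since $Sm=(S-S')m$,
$$T(F)^TFm=SF^TFm=F^TFSm=O(D^{1/2}).$$
By (b), $T(G)^TFm=O(D^{1/2})$. The range of $T(G)$ is $a^\perp$ and $Gm\parallel a$, so the component of $Km$ orthogonal to $a$ is $O(D^{1/2})$. This proves (a).

Next, $T(G):a\otimes m=0$ and $F^Ta=(a\cdot Fm)m+O(D^{1/2})$. Thus $T(F):a\otimes m=F^Ta\cdot Sm=O(D)$, which is (c). The last assertion follows from (a), because $T$ in (\ref{frame}) does not depend on $s$.
\end{proof}

\section{A helical state and a brief description of the method}

Fix $0<\kappa\le1/10$ and set
$$y_0(x)=(1+\kappa)\,(x_1-\kappa\sin x_3,\ x_2+\kappa\cos x_3-\kappa,\ 0),\qquad P_0=-\dv T(\nabla y_0).$$
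The singular values of $\nabla y_0$ are $(1+\kappa)\sqrt{1+\kappa^2}$, $1+\kappa$ and $0$, so $\nabla y_0\in\mathcal U$. It has the form (\ref{frame}) with $R=I$, $s=0$, $\theta=\theta^0$ equal to its first two rows, and
$$m^0=\frac{(\kappa\cos x_3,\kappa\sin x_3,1)}{\sqrt{1+\kappa^2}},\qquad m^0\cdot\curl m^0=-\frac{\kappa^2}{1+\kappa^2}\ne0 .$$
So the planes of tension $(m^0)^\perp$ form a contact structure on $\T=(\R/2\pi\mathbb Z)^3$. Equivalently, with $X^0=X(\theta^0)$, the fields $X_1^0$, $X_2^0$ and $Z=[X_1^0,X_2^0]$ span $\R^3$ everywhere. The load $P_0$ is smooth and periodic, with zero mean and zero third component.

The motivation is the following. To remove the slack $N$, a deformation must fold along surfaces normal to $m$, and a contact structure has no such surfaces. The difficulty is that $m$ depends on the unknown, and the contact condition involves $\nabla m$, while $\nabla y$ is at best H\"older continuous. We show that the roughness is carried by $R$ and $s$ alone, and that $\theta$ has a full derivative more than the load. This yields a family of regular periodic solutions (Section \ref{secper}). We then show that every nearby weak solution coincides locally with one of them (Section \ref{secreg}).

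In Sections \ref{secaux}--\ref{secreg} we fix
$$0<\alpha\le1/8,\qquad p=6/\alpha,\qquad\gamma=\alpha/2 .$$
Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley blocks on $\T$. We always write $h=2^{-j}$. The space $B^\sigma=B^\sigma_{p,\infty}(\T)$ has the norm $\|g\|_\sigma=\sup_jh^{-\sigma}\|\Delta_jg\|_{L^p}$. We use the following standard facts \cite[Chapter 2]{BCD}.
\begin{itemize}
\item $C^\alpha\subset B^\alpha\subset C^\gamma$, $B^{1/2+\alpha}\subset C^{1/2+\gamma}$ and $B^{1+\alpha}\subset C^{1,\gamma}$.
\item These three Besov spaces are algebras, on which composition with a smooth function is locally Lipschitz.
\item If $\sigma>0$, $g_j$ has spectrum in $\{|\xi|\lesssim2^j\}$ and $\|g_j\|_{L^p}\le2^{-j\sigma}$, then $\|\sum g_j\|_\sigma\lesssim1$.
\end{itemize}

A \emph{regular state of size $\varepsilon$} is a map $z$ such that $z-y_0$ is periodic and $\nabla z$ has the form (\ref{frame}), with $m=\theta_1\times\theta_2/|\theta_1\times\theta_2|$ and
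$$\|\theta-\theta^0\|_{1+\alpha}+\|R-I\|_{1/2+\alpha}+\|s\|_\alpha\le\varepsilon .$$
For small $\varepsilon$, $\nabla z$ takes values in a fixed compact subset of $\mathcal U$. It is bounded in $C^\gamma$, and $\Pi_{\nabla z}$ is bounded in $C^{1/2+\gamma}$. Modulo constants, the regular states of size $\varepsilon$ form a compact subset of $C^1$.

\section{Some auxiliary results in analysis}\label{secaux}

This section gives subelliptic estimates for rough pairs $X$ close to $X^0$. We first recall Friedrichs' lemma. If $k$ is a Schwartz function, $k_h=h^{-3}k(\cdot/h)$, $Y$ is a Lipschitz field and $1\le q\le\infty$, then
\begin{equation}\label{fr}
\|[k_h*,Y]g\|_{L^q}\lesssim\|\nabla Y\|_{L^\infty}\min\{\|g\|_{L^q},\,h\|\nabla g\|_{L^q}\}.
\end{equation}
By interpolation,
\begin{equation}\label{fr2}
\|[\Delta_j,Y]g\|_{L^p}\lesssim\|\nabla Y\|_{L^\infty}h^\sigma\|g\|_\sigma,\qquad0<\sigma<1 .
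\end{equation}
If $g$ has spectrum in $\{|\xi|\le2/h\}$, then $\nabla g=h^{-1}k_h*g$ for a suitable $k$. For $X$ bounded in $C^1$, (\ref{fr}) therefore gives
\begin{equation}\label{bern}
\|\nabla Xg\|_{L^q}\lesssim h^{-1}(\|Xg\|_{L^q}+\|g\|_{L^q}).
\end{equation}

The first result is Kohn's classical commutator estimate, which we need for $C^1$ fields.

\begin{thm}\label{L2}
There is $\eta>0$ such that, if $\|X-X^0\|_{C^1}\le\eta$, every $g\in H^1(\T)$ with mean $\bar g$ satisfies
$$\|\Delta_jg\|_{L^2}\lesssim h^{1/2}(\|Xg\|_{L^2}+\|g\|_{L^2}),\qquad\|g-\bar g\|_{L^2}\lesssim\|Xg\|_{L^2}.$$
\end{thm}

\begin{proof}
Normalize $\|Xg\|_{L^2}+\|g\|_{L^2}=1$ and put $g_j=\Delta_jg$. By (\ref{fr}) and (\ref{bern}), $\|Xg_j\|_{L^2}\lesssim1$ and $\|XZg_j\|_{L^2}+\|Zg_j\|_{L^2}\lesssim h^{-1}$. One integration by parts gives $\int[X_1,X_2]g_j\,Zg_j\lesssim h^{-1}$. Since $|[X_1,X_2]-Z|\lesssim\eta$,
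$$\|\nabla g_j\|_{L^2}^2\lesssim\|Xg_j\|_{L^2}^2+\|Zg_j\|_{L^2}^2\lesssim h^{-1}+\eta\|\nabla g_j\|_{L^2}^2 .$$
This yields the first inequality.

If the second one failed for every $\eta$, there would be $X^n\to X^0$ in $C^1$ and $g_n$ with zero mean, $\|g_n\|_{L^2}=1$ and $X^ng_n\to0$ in $L^2$. By the first inequality a subsequence converges in $L^2$. Its limit satisfies $X^0g=0$, hence $Zg=0$ and $\nabla g=0$, a contradiction.
\end{proof}

\begin{thm}\label{Lp}
There is $\eta>0$ with the following property. Let $X$ be smooth with $\|X-X^0\|_{1+\alpha}\le\eta$, let $0\le\delta\le1$, and put
$$Lw=\sum_{k=1}^2\big(X_kX_kw+(\dv X_k)X_kw\big).$$
If $w\in C^\infty(\T)$ has zero mean and $Lw+\delta\Delta w=f$, then, uniformly in $X$ and $\delta$,
$$\|w\|_{1+\alpha}+\|Xw\|_{1/2+\alpha}+\|XXw\|_\alpha+\delta\|\Delta w\|_\alpha\lesssim\|f\|_\alpha .$$
\end{thm}

\begin{proof}
In this proof $\|\cdot\|$ is the $L^p$ norm.

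\emph{Step 1: smooth fields.} For smooth $Y$ close to $X^0$ in $C^4$ we have, uniformly,
\begin{equation}\label{RS}
\|\nabla g\|+\|YYg\|\lesssim\|(Y_1^2+Y_2^2)g\|+\|g\| .
\end{equation}
For $Y=X^0$, the theorem of Rothschild and Stein \cite{RS} on smooth bracket-generating fields bounds $\|Yg\|+\|YYg\|$ by the right side. This controls $\nabla g$, because $X^0_1,X^0_2,Z$ span $\R^3$.

For nearby $Y$, apply Gray's stability theorem \cite[Theorem 2.2.2]{Ge} to the segment of contact forms joining $X^0_1\times X^0_2$ and $Y_1\times Y_2$. The vector field in Moser's proof of that theorem is small in $C^3$. So a diffeomorphism $C^3$-close to the identity transforms $Y_k$ into $\sum_lb_{kl}X^0_l$, with $b$ close to $I_2$ in $C^1$. The resulting error terms are absorbed by the left side of (\ref{RS}).

\emph{Step 2: one frequency.} Let $g$ have spectrum in $\{1/(2h)\le|\xi|\le2/h\}$. We claim that, for $h$ small,
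\begin{equation}\label{one}
\mathcal A(g):=h^{-1}\|g\|+h^{-1/2}\|Xg\|+\|XXg\|\lesssim\|Lg\| .
\end{equation}
Taylor's formula along the flow of $X_k$, for time $h^{1/2}$, bounds the middle term by the other two. Hence $\mathcal A(g)\simeq\|\nabla g\|+\|XXg\|$.

Cover $\T$ by balls of radius $\rho=h^{1/(2+\gamma)}$ whose doubles have bounded overlap. For each ball, let $Y-X^0$ be the first-order Taylor polynomial of $X-X^0$ at the centre, cut off at unit scale. Then $\|Y-X^0\|_{C^4}\lesssim\eta$. On the doubled ball, $Y'=X-Y$ satisfies $|Y'|\lesssim\rho^{1+\gamma}$ and $|\nabla Y'|\lesssim\rho^\gamma$. From
$$Y_kY_l=X_kX_l-Y'_kX_l-Y'_lX_k-[X_k,Y'_l]+Y'_kY'_l$$
we obtain there
$$|YYg-XXg|\lesssim\rho^{1+\gamma}|\nabla Xg|+\rho^\gamma|\nabla g|+\rho^{2+2\gamma}|\nabla^2g| .$$
Apply (\ref{RS}) to $g$ times a cutoff at scale $\rho$, and sum the $p$-th powers. With (\ref{bern}),
$$\mathcal A(g)\lesssim\|Lg\|+\big(\rho^{1+\gamma}h^{-1/2}+\rho^\gamma+\rho^{2+2\gamma}h^{-1}+\rho^{-1}h^{1/2}+\rho^{-2}h\big)\mathcal A(g).$$
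The bracket tends to zero with $h$, which proves (\ref{one}).

\emph{Step 3: commutators.} Put $w_j=\Delta_jw$ and $\mathcal N=\|w\|_{1+\alpha}+\|Xw\|_{1/2+\alpha}+\|XXw\|_\alpha$. We claim that
\begin{equation}\label{com}
\|\Delta_jXw-Xw_j\|\lesssim h\mathcal N,\qquad\|\Delta_jXXw-XXw_j\|\lesssim h^\alpha(\eta+h^{1/2})\mathcal N .
\end{equation}
The first bound is (\ref{fr}). For the second, write
$$[\Delta_j,X_kX_l]w=[\Delta_j,X_k]X_lw+[\Delta_j,X_l]X_kw+C_j(X_k,X_l),$$
where $C_j(Y,Y')=[Y,[\Delta_j,Y']]w$. By (\ref{fr2}), the first two terms are $O(h^{1/2+\alpha}\mathcal N)$. The identity
$$\partial_i[\Delta_j,Y']w=[\Delta_j,Y']\partial_iw+\Delta_j(\partial_iY'\cdot\nabla w)-\partial_iY'\cdot\nabla w_j,$$
together with (\ref{fr2}) and the algebra property, gives
$$\|C_j(Y,Y')\|\lesssim h^\alpha\|Y\|_{1+\alpha}\|Y'\|_{1+\alpha}\mathcal N .$$
On the other hand $\|C_j(X^0_k,X^0_l)\|\lesssim h\|w\|_{W^{1,p}}$. Indeed, the operators $h^{-1}\Delta_j$ form a bounded family of pseudo-differential operators of order one, and commuting with fixed smooth fields preserves this property. Since $C_j$ is bilinear, (\ref{com}) follows.

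The function $(\dv X_k)X_kw$ is the sum of a term $O(\mathcal N)$ in $B^{1/2+\alpha}$ and a term $O(\eta\mathcal N)$ in $B^\alpha$. Also $\|Xw_j\|\lesssim h^{1/2+\alpha}\mathcal N$. Thus $f_j:=(L+\delta\Delta)w_j$ satisfies
$$\|f_j\|\lesssim h^\alpha\big(\|f\|_\alpha+(\eta+h^{1/2})\mathcal N\big).$$

\emph{Step 4: conclusion.} For $j\ge1$ write $w_j=\dv\Xi$ with $\|\Xi\|\lesssim h\|w_j\|$. Integration by parts and H\"older's inequality give the inequality of Danchin \cite{Dn},
$$\|w_j\|^p\lesssim h^2\int|w_j|^{p-2}|\nabla w_j|^2 .$$
Since $L=\dv(\sum X_k\otimes X_k\nabla\,\cdot)$, testing the equation for $w_j$ with $|w_j|^{p-2}w_j$ yields $\delta h^{-2}\|w_j\|\lesssim\|f_j\|$. Hence $\|Lw_j\|\lesssim\|f_j\|$.

By (\ref{one}) and (\ref{com}), the blocks with $h\le h_1$ contribute at most $C\|f\|_\alpha+C(\eta+h_1^{1/4})\mathcal N$ to $\mathcal N$. We fix $\eta$ and $h_1$ so that the last term is at most $\mathcal N/2$. The remaining blocks contribute at most $C(h_1)(\|w\|_{L^2}+\|Xw\|_{L^2})$. This is $\lesssim\|f\|_{L^2}$, by $\|Xw\|_{L^2}^2\le-\int fw$ and Theorem \ref{L2}. So $\mathcal N\lesssim\|f\|_\alpha$, and the bound on $\delta\Delta w$ follows from the equation.
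\end{proof}

\section{An existence result for the periodic relaxed problem}\label{secper}

We now solve the relaxed equilibrium equations near $y_0$. The choice of a good frame is modelled on H\'elein's Coulomb frames \cite{He}. As in the rigidity theory of isometric embeddings \cite{CDS}, its connection form is a function because the normal $a$ has more than half a derivative.

\begin{thm}\label{per}
There are $\bar\varepsilon,C>0$ such that, for every $P\in B^\alpha$ with zero mean and $\|P-P_0\|_\alpha\le\varepsilon\le\bar\varepsilon$, there is a regular state $z$ of size $C\varepsilon$ with $-\dv T(\nabla z)=P$.
\end{thm}

\begin{proof}
By mollification of $P-P_0$ and compactness, we may assume that $P$ is smooth. By compactness again, it suffices to solve
\begin{equation}\label{visc}
-\dv T(\nabla z)-\delta(\Delta z_3)e_3=P,\qquad\int_{\T}(z-y_0)=0,
\end{equation}
with a bound on the size independent of $\delta\in(0,1]$.

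\emph{Step 1: the frame.} Let $z-y_0$ be smooth and periodic, with uniformly small gradient, and take $a$ close to $e_3$. Let $(\hat r_1,\hat r_2,a)$ be a rotation depending smoothly on $a$ and equal to $I$ at $a=e_3$. Then $\hat r_2\cdot d\hat r_1=f_1\,da_1+f_2\,da_2$, where $f_i=f_i(a)$ are smooth functions. Define
$$\varphi=\sum_{i=1}^2\sum_{j<k}\Delta_jf_i\,\Delta_ka_i,$$
$$\omega=\sum_{i=1}^2f_i\nabla a_i-\nabla\varphi=\sum_{i=1}^2\Big(\sum_{k\le j}\Delta_jf_i\,\nabla\Delta_ka_i-\sum_{j<k}\Delta_ka_i\,\nabla\Delta_jf_i\Big).$$
Group the terms by their larger index, and use $\sum_{k\le j}\|\nabla\Delta_kg\|_{L^\infty}\lesssim2^{j/2}\|g\|_{1/2+\alpha}$. This gives
\begin{equation}\label{gauge}
\|\varphi\|_{1/2+\alpha}+\|\omega\|_\alpha\lesssim\sum_{i=1}^2\|f_i\|_{1/2+\alpha}\|a_i\|_{1/2+\alpha}.
\end{equation}
Set $r_1=\cos\varphi\,\hat r_1-\sin\varphi\,\hat r_2$ and $r_2=\sin\varphi\,\hat r_1+\cos\varphi\,\hat r_2$, so that $r_2\cdot\partial_jr_1=\omega_j$. This determines smooth $R$, $\theta$, $s$ and $X=X(\theta)$. Put
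$$[g]=\|g\|_{1/2+\alpha}+\|Xg\|_\alpha,\qquad\mathcal M(z)=\|\theta-\theta^0\|_{1+\alpha}+[R-I]+\|s\|_\alpha .$$
The quantity $\mathcal M$ is continuous for the $C^4$ topology, and $\mathcal M(y_0)=0$.

\emph{Step 2: an a priori bound.} We claim that, for a small fixed $\eta$, a smooth solution of (\ref{visc}) with $\mathcal M\le\eta$ satisfies $\mathcal M\le C\varepsilon$. Under this assumption $[\cdot]$ is stable under products and smooth compositions, and $[g]\lesssim\|g\|_{1+\alpha}$.

For $w=z_3$, the third equation in (\ref{visc}) reads $Lw+\delta\Delta w=-P\cdot e_3$. Since $P_0\cdot e_3=0$, Theorem \ref{Lp} gives
$$\|w\|_{1+\alpha}+[Xw]+\delta\|\Delta w\|_\alpha\lesssim\varepsilon .$$
With $q_k=r_k\cdot e_3$, formula (\ref{frame}) gives $\nabla w=q_1\theta_1+q_2\theta_2+sa_3m$. So $s=m\cdot\nabla w/a_3$, and $q$ is a smooth matrix function of $\theta$ applied to $Xw$. Hence $\|s\|_\alpha+[q]\lesssim\varepsilon$.

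The rows of $R$ are orthogonal, so $a_i=-(R_{i1}q_1+R_{i2}q_2)/a_3$ and $[a_i]\lesssim\varepsilon$ for $i=1,2$. By (\ref{gauge}) and $X_k\varphi=\sum f_iX_ka_i-\omega\cdot X_k$,
$$\|\omega\|_\alpha+[\varphi]+[R-I]\lesssim\varepsilon .$$

It remains to bound $\theta$. Put $\tilde P=P+\delta(\Delta w)e_3$. Differentiating $\theta_k=\nabla z^Tr_k$ and $\tau_k=T(\nabla z)^Tr_k$, we find
\begin{align*}
\curl\theta_1&=\omega\times\theta_2-s\sum_{i=1}^3R_{i1}\nabla a_i\times m,&\dv\tau_1&=-r_1\cdot\tilde P+\omega\cdot\tau_2,\\
\curl\theta_2&=-\omega\times\theta_1-s\sum_{i=1}^3R_{i2}\nabla a_i\times m,&\dv\tau_2&=-r_2\cdot\tilde P-\omega\cdot\tau_1 .
\end{align*}
The derivative of $a$ along $m$, which we do not control in $B^\alpha$, is absent here: $\nabla a_i\times m$ is a smooth matrix function of $\theta$ applied to $Xa_i$. Therefore
$$\|\curl\theta\|_\alpha+\|\dv(\tau(\theta)-\tau(\theta^0))\|_\alpha\lesssim\varepsilon .$$
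The mean of $\theta_k-\theta^0_k=\nabla z^T(r_k-e_k)+\nabla(z-y_0)_k$ is $O(\varepsilon)$. By the Hodge decomposition, $\theta-\theta^0=\nabla v+\zeta$, with $v$ periodic and $\|\zeta\|_{1+\alpha}\lesssim\varepsilon$. Thus
$$\|\dv(D\tau(\theta^0)\nabla v)\|_\alpha\lesssim\varepsilon+\eta\|\theta-\theta^0\|_{1+\alpha}.$$
The tensor $D\tau(\theta^0)$ is smooth and positive definite, since $D\tau(\theta)K:K\ge\Lambda K:K$. The usual $W^{2,p}$ and $W^{3,p}$ estimates for strongly elliptic systems, interpolated, bound $\|\nabla v\|_{1+\alpha}$ by the left side. For small $\eta$ we get $\|\theta-\theta^0\|_{1+\alpha}\lesssim\varepsilon$, and the claim follows.

\emph{Step 3: continuation.} Take $C\bar\varepsilon\le\eta/2$. Consider the set of $t\in[0,1]$ for which (\ref{visc}), with load $P_0+t(P-P_0)$, has a smooth solution with $\mathcal M\le\eta/2$. It contains $0$.

The linearized system has the quadratic form $D^2V(\nabla z)K:K+\delta|K^Te_3|^2$. This is positive definite by Theorem \ref{mono}, as $a_3\ne0$. So the set is open, by the implicit function theorem and Step 2. It is also closed: the solutions are bounded in $C^{1,\gamma}$, hence in every $C^k$ by Schauder estimates, for fixed $\delta$. Therefore it contains $1$.
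\end{proof}

\section{A local regularity result}\label{secreg}

In the next theorem nothing is assumed about the pointwise values of $\nabla y$.

\begin{thm}\label{reg}
Let $0<r_0\le1$ and $K_1,\eta_1>0$, and let $B_r$ denote the ball of radius $r$ about $0$. There is $\varepsilon_*>0$ with the following property. Suppose that $y\in W^{1,4}(B_{r_0};\R^3)$ solves $-\dv T(\nabla y)=P$ in $B_{r_0}$, and that
$$\|\nabla y\|_{L^4}\le K_1,\qquad\|P-P_0\|_{C^\alpha(\overline B_{r_0})}+\|y-y_0\|_{L^2(B_{r_0})}\le\varepsilon_* .$$
Then $y$ coincides in $B_{r_0/2}$ with a regular state of size $\eta_1$. In particular, if $\eta_1$ is small, $y$ is $C^{1,\gamma}$ and $N(\nabla y)\ne0$ everywhere in $B_{r_0/2}$.
\end{thm}

\begin{proof}
We regard $B_{r_0}$ as a subset of $\T$. We approximate $y$ by regular states, changing the load only outside a slowly shrinking ball.

\emph{Claim.} Let $z$ be a state given by Theorem \ref{per}, up to an additive constant, for a load $P_z$ with $\|P_z-P_0\|_\alpha\le\bar\varepsilon/2$. Suppose that $r_0/2\le r\le r_0$, that $P_z=P$ in $B_r$, and that $\|y-z\|_{L^2(B_r)}\le\varepsilon$. Put
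$$t=\varepsilon^{\gamma^2/200},\qquad d=t^{\gamma/20}.$$
If $\varepsilon$ is small, there are a load $Q$ with zero mean, vanishing in $B_{r-3d}$, and a state $z'$ of the same kind for $P_z+Q$, such that
\begin{equation}\label{claim}
\|Q\|_\alpha\le\varepsilon^{1/2},\qquad\|y-z'\|_{L^2(B_{r-3d})}\lesssim t^{\gamma/4}\varepsilon .
\end{equation}

We prove the claim in Steps 1--4. We may assume $\bar\varepsilon$ so small that Theorem \ref{L2} applies to the fields $X$ of $z$. Write
$$G=\nabla z,\qquad A=D^2V(G),\qquad\Pi=\Pi_G,\qquad\|\psi\|_E=\|\Pi\nabla\psi\|_{L^2(\T)}+\|\psi\|_{L^2(\T)}.$$
Since $X_k\psi=(\Pi\nabla\psi)X_k$, Theorem \ref{L2} gives
\begin{equation}\label{half}
\|\Delta_j\psi\|_{L^2}\lesssim h^{1/2}\|\psi\|_E .
\end{equation}
For $i=0,1,2$, let $\chi_i$ be a cutoff supported in $B_{r-id}$, equal to $1$ on $B_{r-(i+1)d}$, with $|\nabla\chi_i|\lesssim1/d$. A length used as a subscript denotes Gaussian mollification at that scale.

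\emph{Step 1: the energy of the difference.} Put $u=y-z$, $\Theta=T(\nabla y)-T(G)$ and $\mathcal D=D(\nabla y,G)$. Then $\dv\Theta=0$ in $B_r$. As $u$ is bounded in $W^{1,4}\subset C^{1/4}$, interpolation gives $\|u\|_{L^\infty(B_r)}\lesssim\varepsilon^{1/7}$. Test with $\chi_0^4u$. By Theorem \ref{mono}(b) and Young's inequality,
$$\int\chi_0^4\mathcal D\lesssim d^{-4}\int_{B_r}(|u|^2+|u|^4)\lesssim\hat\varepsilon^2,\qquad\hat\varepsilon:=\varepsilon d^{-2}.$$
Let $v=\chi_0^2u$, extended by zero. Then $\|\nabla v\|_{L^2}\lesssim1$, and $\|v\|_E\lesssim\hat\varepsilon$ by Theorem \ref{mono}(a). Moreover,
\begin{equation}\label{vt}
\|v_t\|_{C^2}\lesssim\varepsilon t^{-7/2},\qquad\|v-v_t\|_{L^2}\lesssim t^{1/2}\hat\varepsilon,\qquad\|\Pi\nabla v_t-(\Pi\nabla v)_t\|_{L^2}\lesssim t^\gamma\hat\varepsilon .
\end{equation}
The first bound uses only $\|v\|_{L^2}\le\varepsilon$, and the second follows from (\ref{half}).

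For the third, treat each block $\Delta_jv$ separately, using $\Pi\in C^{1/2+\gamma}$. A block with $h\ge t$ contributes $O(t^{1/2+\gamma}h^{-1/2}\hat\varepsilon)$. For $h<t$, split $\Pi=\Pi_h+(\Pi-\Pi_h)$, where $|\nabla\Pi_h|\lesssim h^{\gamma-1/2}$ and $|\Pi-\Pi_h|\lesssim h^{1/2+\gamma}$. Apply (\ref{fr}) to the first part and the trivial bound to the second. Each contributes $O(h^\gamma\hat\varepsilon)$, and summation gives (\ref{vt}).

\emph{Step 2: mollification hardly changes the stress.} Write
$$\Theta'=T(G+\nabla v_t)-T(G)=M+\mathcal R,\qquad M=A\nabla v_t .$$
Then $M=\Pi M$, $\|M\|_{C^\gamma}\lesssim\varepsilon t^{-7/2}$ and $\|\mathcal R\|_{C^\gamma}\lesssim\varepsilon^2t^{-7}$. In $B_{r-d}$,
$$\mathcal D':=D(\nabla y,G+\nabla v_t)=(\Theta-M-\mathcal R):\nabla(v-v_t).$$
We multiply by $\chi_1^2$ and integrate the three terms in turn.

First, by $\dv\Theta=0$ and $|\Theta|\lesssim\mathcal D^{1/2}+\mathcal D$,
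$$\Big|\int\chi_1^2\Theta:\nabla(v-v_t)\Big|\lesssim d^{-1}\big(\hat\varepsilon\|v-v_t\|_{L^2}+\hat\varepsilon^2\|v\|_{L^\infty}\big)\lesssim d^{-1}t^{1/2}\hat\varepsilon^2 .$$

Second, $A$ has constant rank, so $A^{1/2}=A^{1/2}\Pi$ is bounded in $C^\gamma$. Let $g=\chi_1A^{1/2}\nabla v$, so that $\|g\|_{L^2}\lesssim\hat\varepsilon$. By (\ref{vt}), $\chi_1A^{1/2}\nabla v_t$ differs from $g_t$ by $O(d^{-1}t^\gamma\hat\varepsilon)$ in $L^2$. The Gaussian multiplier lies in $[0,1]$, so $\int g_t:(g-g_t)\ge0$. Hence
$$-\int\chi_1^2M:\nabla(v-v_t)\le Cd^{-1}t^\gamma\hat\varepsilon^2 .$$

Third, mollify $\chi_1^2\mathcal R$ at scale $\varepsilon$ and integrate the smooth part by parts:
$$\Big|\int\chi_1^2\mathcal R:\nabla(v-v_t)\Big|\lesssim d^{-1}\varepsilon^2t^{-7}\big(\varepsilon^\gamma\|\nabla v\|_{L^2}+\varepsilon^{\gamma-1}\|v\|_{L^2}\big)\lesssim d^{-1}t\,\varepsilon^2 .$$
Together these give
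\begin{equation}\label{Dp}
\int_{B_{r-2d}}\mathcal D'\lesssim d^{-5}t^\gamma\varepsilon^2=t^{3\gamma/4}\varepsilon^2 .
\end{equation}

\emph{Step 3: the new load.} Put $\ell=\varepsilon^{1/10}$ and $\ell'=\ell^{\gamma/4}$, so that $(\ell')^\gamma=t^5$. Let $\tilde M=\Pi_\ell M_{\ell'}$. Then
$$M-\tilde M=\Pi(M-M_{\ell'})+(\Pi-\Pi_\ell)M_{\ell'} .$$
Here $|M-M_{\ell'}|\lesssim t^5\|M\|_{C^\gamma}$. The last term has $C^{(1+\gamma)/2}$ norm $\lesssim\ell^{\gamma/2}(\ell')^{-1}\|M\|_{L^\infty}\le t^5\|M\|_{L^\infty}$. By (\ref{half}), every periodic $\psi\in C^1$ satisfies
\begin{equation}\label{MM}
\Big|\int(M-\tilde M):\nabla\psi\Big|\lesssim t\,\varepsilon\|\psi\|_E .
\end{equation}
Fix a smooth function $\zeta$ on $\T$ which vanishes on $B_1$ and has integral $1$. Define
$$Q=-(1-\chi_2)\dv\tilde M+\zeta c,$$
where $c\in\R^3$ makes the mean zero. Then $Q=0$ in $B_{r-3d}$ and $\|Q\|_{C^1}\lesssim d^{-1}\ell^{-2}\varepsilon t^{-7/2}$. This gives the first bound in (\ref{claim}).

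If $\int\zeta\psi=0$, then $\dv\Theta=0$ yields
$$\int\Theta':\nabla\psi-\int Q\cdot\psi=\int(\Theta'-\Theta):\nabla(\chi_2\psi)+\int(\mathcal R+M-\tilde M):\nabla((1-\chi_2)\psi).$$
By Theorem \ref{mono}(b) and (c),
$$|\Pi(\Theta'-\Theta)|\lesssim(\mathcal D')^{1/2}+\mathcal D',\qquad|(1-\Pi)(\Theta'-\Theta)|\lesssim|\mathcal R|+\mathcal D .$$
Each cutoff costs a factor $d^{-1}$. So (\ref{Dp}) and (\ref{MM}) give
\begin{equation}\label{res}
\Big|\int\Theta':\nabla\psi-\int Q\cdot\psi\Big|\lesssim t^{\gamma/4}\varepsilon\|\psi\|_E+t^{-8}\varepsilon^2\|\psi\|_{C^1}.
\end{equation}

\emph{Step 4: the new state.} Let $z'$ be given by Theorem \ref{per} for $P_z+Q$. Put $\psi=z'-z-v_t$, and choose the additive constant in $z'$ so that $\int\zeta\psi=0$. Then $\psi$ is bounded in $C^{1,\gamma}$, and
$$\int_{\T}D(\nabla z',G+\nabla v_t)=\int Q\cdot\psi-\int\Theta':\nabla\psi .$$
Theorem \ref{mono}(a) gives $|\Pi\nabla\psi|^2\lesssim D(\nabla z',G+\nabla v_t)+|\nabla v_t|^2|\nabla\psi|^2$. With (\ref{res}) and the Poincar\'e inequality of Theorem \ref{L2}, we obtain
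\begin{equation}\label{psi}
\|\psi\|_E^2\lesssim t^{\gamma/4}\varepsilon\|\psi\|_E+t^{-8}\varepsilon^2\|\psi\|_{C^1}.
\end{equation}
In particular $\|\psi\|_{L^2}\lesssim\varepsilon^{1/2}$. Interpolating with the $C^{1,\gamma}$ bound,
$$\|\psi\|_{C^1}\lesssim\|\psi\|_{L^2}^{\gamma/(\gamma+5/2)}\lesssim\varepsilon^{\gamma/6}\le t^9 .$$
Inserting this in (\ref{psi}) gives $\|\psi\|_E\lesssim t^{\gamma/4}\varepsilon$. In $B_{r-3d}$ we have $y-z'=(v-v_t)-\psi$, so (\ref{claim}) follows from (\ref{vt}).

\emph{Step 5: iteration.} Extend $P-P_0$ to $\T$ with zero mean and $C^\alpha$ norm $O(\varepsilon_*)$. Theorem \ref{per} gives a state $z^{(0)}$ with $\|y-z^{(0)}\|_{L^2(B_{r_0})}\le\varepsilon_0:=C\varepsilon_*$. Put $\varepsilon_{n+1}=\varepsilon_n^{1+\gamma^3/1000}$, and let $d_n$ be the value of $d$ for $\varepsilon_n$. The sums $\sum d_n$ and $\sum\varepsilon_n^{1/2}$ tend to zero with $\varepsilon_*$.

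Since $t^{\gamma/4}=\varepsilon^{\gamma^3/800}$, for small $\varepsilon_*$ the claim can be applied indefinitely. It produces regular states $z^{(n)}$ of size $\eta_1$ with $\|y-z^{(n)}\|_{L^2(B_{r_0/2})}\le\varepsilon_n\to0$. A subsequence converges to the required state.
\end{proof}

\section{A non-existence result for the model in elasticity}

We return to the clamped body and prove the main theorem.

\begin{thm}\label{main}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, $\mu>0$, $\lambda\ge0$, $0<\alpha<1$ and $\beta>0$. There are a load $P_*\in C_c^\infty(\Omega;\R^3)$ with $\|P_*\|_{L^\infty}<\beta$, a ball $B\Subset\Omega$ and $\varepsilon>0$ with the following property. If $P\in L^1(\Omega;\R^3)$ and
$$\|P-P_*\|_{L^1(\Omega)}+\|P-P_*\|_{C^\alpha(\overline B)}<\varepsilon,$$
then $J_P$ has no minimizer in $\id+U$, and no local minimizer for the uniform norm.
\end{thm}

\begin{proof}
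We may assume that $\alpha\le1/8$ and, after a translation, that $\overline B_b\subset\Omega$ with $b\le1$.

\emph{Step 1: inserting the helical state.} Fix a smooth function $k$ with $k(r)=r$ on $[0,b/2]$ and $k=0$ on $[b,\infty)$. Given a small $\eta>0$, choose a small $\rho>0$ and a smooth $f$ with
$$f=0\text{ on }[0,4\rho],\qquad0\le f'<1\text{ on }[0,b/2],\qquad f(r)=r-\eta k(r)\text{ for }r\ge b/4 .$$
Choose also a smooth $g$ with $g(r)=r$ on $[0,\rho]$, $|g'|<1$ on $(\rho,\infty)$ and $g=0$ on $[4\rho,\infty)$. Set
$$\Phi_1(x)=f(|x|)\frac x{|x|},\qquad\Phi_2(x)=g(|x|)\frac x{|x|},\qquad\bar y=\Phi_1+y_0\circ\Phi_2 .$$
The map $\bar y$ is smooth. It equals $y_0$ on $B_\rho$ and the identity outside $B_b$. Since $T$ is locally Lipschitz, $\bar P=-\dv T(\nabla\bar y)$ satisfies $|\bar P|\lesssim|\nabla^2\bar y|$, uniformly in $\eta$ and $\kappa$. It vanishes where $\nabla\bar y$ has operator norm less than one.

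Outside $B_{4\rho}$ we therefore have $|\bar P|\lesssim\eta$. As $\kappa\to0$, $y_0$ tends locally in $C^2$ to an orthogonal projection. So the part of $B_{4\rho}$ where $\nabla\bar y$ has operator norm at least one shrinks to $\overline B_\rho$, on which $\nabla^2\Phi_2=0$. Choosing first $\eta$ and then $\kappa$ small, we get $\|\bar P\|_{L^\infty}<\beta$. Put $B=B_{\rho/2}$.

\emph{Step 2: stability.} Let $P_n\to\bar P$ in $L^1$, and let $y_n$ minimize $I_{P_n}$. Since $W^{1,4}\subset L^\infty$, the sequence $y_n$ is bounded in $W^{1,4}$. The equilibrium equations give
$$\int_\Omega D(\nabla y_n,\nabla\bar y)=\int_\Omega(P_n-\bar P)\cdot(y_n-\bar y)\to0 .$$
By Theorem \ref{mono}(a), $X^0(y_n-y_0)\to0$ in $L^2(B)$. As $X_1^0,X_2^0,Z$ span $\R^3$, every uniform limit point of $y_n-y_0$ is constant in $B$.

Consequently there is $\varepsilon>0$ such that, whenever
$$\|P-\bar P\|_{L^1(\Omega)}+\|P-\bar P\|_{C^\alpha(\overline B)}<2\varepsilon,$$
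Theorem \ref{reg} applies in $B$ to every minimizer of $I_P$, after subtraction of a constant. All these minimizers have $N(\nabla y)\ne0$ in $B_{\rho/4}$. By (\ref{crit}), $J_P$ has no minimizer. We take for $P_*$ a sufficiently fine mollification of $\bar P$ with a compactly supported kernel.

Finally, let $y$ be a local minimizer of $J_P$ for the uniform norm. Recovery sequences converge uniformly, so $I_P(y')\ge J_P(y)\ge I_P(y)$ for all $y'$ uniformly close to $y$. By convexity $y$ minimizes $I_P$, and $y'=y$ gives $J_P(y)=I_P(y)$. So $y$ is a global minimizer of $J_P$, which is impossible.
\end{proof}

\section{A generic existence result for rough loads}

This last section shows that the range of exponents in Theorem \ref{main} is optimal, apart from the endpoint. The proof combines a corrugation in the manner of Nash \cite{Na} with the use of points of continuity familiar from the Baire category method \cite{Ki}.

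\begin{thm}\label{generic}
Let $\Omega$, $\mu$ and $\lambda$ be as in Theorem \ref{main}. Let $\mathcal X$ be a Banach space with $C(\overline\Omega;\R^3)\subset\mathcal X\subset U^*$, where the first embedding is compact and dense and the second is continuous. Then $J_P$ has exactly one minimizer in $\id+U$ for every $P$ in a residual subset of $\mathcal X$. This applies to $\mathcal X=c^\sigma$ for $-1<\sigma<0$.
\end{thm}

\begin{proof}
Put $\beta(F)=\min\{1,|N(F)|\}/(1+|F|)$. In Steps 1 and 2, $P\in C^\infty(\overline\Omega;\R^3)$, $y$ minimizes $I_P$, and $F=\nabla y$. Fix an open set $\Omega'\Subset\Omega$ carrying at least half of $\int_\Omega\beta(F)^2$. Constants denoted $C_*$ may depend on these data; the other constants do not.

\emph{Step 1: wrinkles of small energy.} Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$, and put $y^k(x)=y(x+\zeta(x)k)$ for small $k\in\R^3$. After the change of variables $x'=x+\zeta(x)k$, the Lipschitz bound on $T$ shows that $k\mapsto I_P(y^k)$ is $C^{1,1}$. Its minimum is at $0$, so
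\begin{equation}\label{inner}
I_P(y^k)\le I_P(y)+C_*|k|^2 .
\end{equation}
Let $\tilde y$ be the average of $y^k$ over $|k|\le2\ell$. A subscript $\ell$ now denotes the average over the ball of radius $2\ell$ about $x$. Thus $\nabla\tilde y=F_\ell$ in $\Omega'$.

Let $\bar E=E(F)+N(F)$. Let $\square\subset\Omega'$ be a dyadic cube of side $\ell$, and let $F_\square,N_\square$ be the means of $F$ and $N(F)$ over it. For $x\in\square$ and a unit vector $e$,
\begin{equation}\label{slack}
e\cdot(\bar E_\ell-E(F_\ell))e=e\cdot N(F)_\ell\,e+\tfrac12\big((|Fe|^2)_\ell-|F_\ell e|^2\big)\gtrsim\nu(\xi\cdot e)^2+|(F_\ell-F_\square)e|^2 .
\end{equation}
Here $\nu=\min\{1,|N_\square|\}$, and $\xi$ is a unit eigenvector for the largest eigenvalue of $N_\square$.

Choose a unit vector $b\perp F_\square(\xi^\perp)$, and fix a non-zero $\phi\in C_c^\infty((0,1)^3)$. With $x_\square$ the corner of $\square$, define
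$$w(x)=\frac{c_1\nu}{1+|F_\square|}\,\ell^2\,\phi\Big(\frac{x-x_\square}\ell\Big)\sin\Big(\frac{\xi\cdot x}{\ell^2}\Big)\,b\qquad\text{in }\square,$$
and $w=0$ outside these cubes. The vector $\nabla w\,e$ is parallel to $b$, and
$$|\nabla w\,e|\lesssim\frac{c_1\nu(|\xi\cdot e|+\ell)}{1+|F_\square|},\qquad|b\cdot F_\ell e|\le|F_\square||\xi\cdot e|+|(F_\ell-F_\square)e| .$$
Hence, for $c_1\le1$,
$$|(F_\ell+\nabla w)e|^2-|F_\ell e|^2\lesssim c_1\nu\big((\xi\cdot e)^2+|(F_\ell-F_\square)e|^2+\ell^2\big).$$
For a small absolute constant $c_1$, (\ref{slack}) gives $E(F_\ell+\nabla w)\le\bar E_\ell+\ell^2I$. By (\ref{V}) and Jensen's inequality,
$$V(F_\ell+\nabla w)\le V(F)_\ell+C\ell^2(1+|\bar E_\ell|)\qquad\text{in the cubes.}$$
Elsewhere $V(\nabla\tilde y)$ is at most the average of $V(\nabla y^k)$. Since $|w|\lesssim\ell^2$, averaging (\ref{inner}) yields
\begin{equation}\label{cheap}
I_P(\tilde y+w)\le I_P(y)+C_*\ell^2 .
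\end{equation}
As $\ell\to0$, $\nabla\tilde y\to\nabla y$ in $L^2$. By Lebesgue differentiation, $\|\nabla w\|_{L^2}^2\to c_2\int_{\Omega'}\beta(F)^2$ with $c_2>0$.

\emph{Step 2: a small load which produces the wrinkles.} For fixed $K>0$ put $Q=-K\ell^2\Delta w$. As $\ell\to0$, $Q$ is bounded in $C(\overline\Omega)$ and tends to zero in $U^*$. By compactness of the embedding, it tends to zero in $\mathcal X$.

Let $y'$ minimize $I_{P+Q}$. Comparing $y'$ with $\tilde y+w$, and using (\ref{cheap}) and $I_P(y')\ge I_P(y)$, we get
$$\int_\Omega\nabla w:\nabla(y'-\tilde y)\ge\|\nabla w\|_{L^2}^2-C_*/K .$$
Take $K$ large and then $\ell$ small. We obtain loads $Q$, arbitrarily small in $\mathcal X$, such that every minimizer $y'$ of $I_{P+Q}$ satisfies
\begin{equation}\label{jump}
\|\nabla y'-\nabla y\|_{L^2}\ge c_3\|\beta(\nabla y)\|_{L^2},
\end{equation}
where $c_3>0$ does not depend on $P$.

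\emph{Step 3: category.} For $P\in\mathcal X$, let $y_P$ be the unique minimizer of $I_P$ with least $\|\nabla y\|_{L^2}$. If $P_n\to P$, then $y_{P_n}$ is bounded in $W^{1,4}$ and its weak limit points minimize $I_P$. So $P\mapsto\|\nabla y_P\|_{L^2}$ is lower semicontinuous, and its points of continuity form a residual set. At such a point, $P_n\to P$ implies $\nabla y_{P_n}\to\nabla y_P$ in $L^2$.

Fix a point of continuity $P$. Take smooth $P_n\to P$, and $Q_n\to0$ as in Step 2 for $P_n$ and $y_{P_n}$. Both $\nabla y_{P_n}$ and $\nabla y_{P_n+Q_n}$ converge to $\nabla y_P$. By (\ref{jump}), $\beta(\nabla y_P)=0$ a.e. So $y_P$ minimizes $J_P$, by (\ref{crit}).

Any other minimizer $y$ of $J_P$ minimizes $I_P$, so $D(\nabla y,\nabla y_P)=0$ a.e. By (\ref{Did}) it has the same $S$ as $y_P$. As $N=0$ for both, they have the same strain, and $|\nabla y|=|\nabla y_P|$. Hence $y=y_P$.
\end{proof}

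\begin{remark}
For $0<|\sigma|<1$, Theorems \ref{main} and \ref{generic} show that the loads admitting a minimizer are dense in $c^\sigma$ if and only if $\sigma<0$. We do not decide whether they are dense in $C(\overline\Omega)$ or in $L^\infty$. The perturbations in the last proof are bounded but not small in these norms, while Theorem \ref{per} needs $\alpha>0$.
\end{remark}

\end{document}
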